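\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm,mathtools,algorithm,algorithmic}
\numberwithin{equation}{section}
\newtheorem{Theorem}{Theorem}[section]
\newtheorem{Lemma}[Theorem]{Lemma}
\newtheorem{Proposition}[Theorem]{Proposition}
\newtheorem{Corollary}[Theorem]{Corollary}
\newtheorem{Assumption}{H.\!\!}
\theoremstyle{definition}
\newtheorem{Definition}{Definition}[section]
\newtheorem{Remark}{Remark}[section]
\def\d{\mathrm{d}}\def\E{\mathbb{E}}\def\P{\mathbb{P}}\def\R{\mathbb{R}}
\def\K{\mathbb{K}}\def\B{\mathbb{B}}\def\sH{\mathsf{H}}
\def\cA{\mathcal{A}}\def\cE{\mathcal{E}}\def\cI{\mathcal{I}}\def\cL{\mathcal{L}}
\def\cO{\mathcal{O}}\def\cR{\mathcal{R}}\def\cT{\mathcal{T}}\def\cU{\mathcal{U}}
\def\cV{\mathcal{V}}\def\cZ{\mathcal{Z}}
\def\eps{\varepsilon}\def\vt{\vartheta}\def\one{\mathbf{1}}
\def\bW{\overline{W}}\def\rate{\mathfrak{r}}
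\DeclareMathOperator{\Reg}{Reg}\DeclareMathOperator{\rank}{rank}
\DeclareMathOperator{\tr}{tr}\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\TV}{TV}\DeclareMathOperator*{\argmin}{arg\,min}

\title{Sharp Regret for Episodic Continuous-Time Linear-Quadratic\\
Reinforcement Learning with Unknown Memory\\ under Self-Exploration}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
We consider episodic linear-quadratic reinforcement learning for a continuously
observed convolution equation with additive Brownian noise. The kernel, which
acts on past states and past controls, is an unknown function. This covers
unknown point delays, distributed delays and weakly singular memory. We assume
a self-exploration condition, which is generic when the number of controls is
at most the rank of the state cost. Given bounds on the norm of the kernel and
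on its level of self-exploration, a greedy least-squares algorithm has the
following expected regret over $M$ episodes. If the memory is known to be
shorter than an episode, the regret is $\cO(\ln M)$, even for kernels that are
only square-integrable. If the memory may span the episode and the kernel lies
in $H^s$ for an integer $s\ge1$, the regret is $\cO((\ln M)^2)$ from a zero
initial state and $\cO(M^{1/(2s+3)})$ from any other initial state. For every
nonzero state cost, we prove matching minimax lower bounds on every ball of
kernels in the respective class.
\end{abstract}

\section{Introduction}

The linear-quadratic (LQ) problem is the reference model for reinforcement
learning (RL) with continuous states. Most of its regret theory assumes that
the present state and control determine the drift. Actuator lags, transport
and transient price impact all violate this assumption, and the form of the
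resulting memory is rarely known. This paper asks how much unknown memory costs
a learner in the episodic setting.

\subsection{RL with finite-dimensional models}

On a single long trajectory with unknown state and control matrices, the
optimal regret grows like the square root of time \cite{SF,ZS}. The reason is
that a constant feedback gain makes states and controls collinear.

Basei, Guo, Hu and Zhang \cite{BGHZ} observed that a finite horizon removes
this obstacle. The optimal gain then varies in time, so the optimal policy can
identify the dynamics by itself. Under this \emph{self-exploration} property,
their greedy least-squares algorithm has regret $\cO((\ln M)(\ln\ln M))$ over
$M$ episodes, with high probability. Related conditions were later used for
linear-convex problems \cite{GHZ,STZ}, where \cite{STZ} obtains expected regret
$\cO((\ln M)^2)$. They also give polylogarithmic regret for risk-sensitive
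regulators \cite{XGH}, for nonlinear systems \cite{WLZM}, and for discretized
diffusions uniformly in the stepsize \cite{BHX}. In each of these results, the
dynamics are known up to finitely many parameters.

\subsection{RL with memory}

LQ control of delay and Volterra equations with known coefficients is well
understood; see \cite{Lin,AMP}. Learning methods for delayed continuous-time
systems are studied in \cite{Delay}. In discrete time, \cite{SSH,LAHA} learn
partially observed systems through truncated impulse responses, which relies on
their decay.

The closest regret analysis for a nonparametric kernel that we know of is by
Neuman and Zhang \cite{NZ}. They study a liquidation problem with an unknown
price impact kernel. They bound the loss of a greedy strategy by the squared
$L^2$ error of the kernel, and alternate exploration with exploitation. Up to
logarithms, their regret is $M^{3/4}$ for kernels in $H^1$ and larger for
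singular kernels. Their model differs from ours, and our theorems do not contain
theirs. Their rates do, however, raise the question of whether logarithmic
regret requires a finite-dimensional description of the memory.

\paragraph{Issues and challenges.}
Three parts of the argument in \cite{BGHZ} fail when the parameter is a kernel.
First, a kernel cannot be estimated at the parametric rate in $L^2$, so the
usual quadratic performance gap is too weak. Second, self-exploration must now
excite infinitely many directions, with a uniform constant. Third, a lag close
to the horizon is visible only through the effect of the very beginning of an
episode on its very end. During that short beginning the gain is almost
constant, so self-exploration degenerates.

\paragraph{Contributions.}
We determine the order of the local minimax regret at self-exploring kernels
in two classes.
\begin{itemize}
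\item Suppose the memory is known to be shorter than the horizon. Given bounds
on the $L^2$ norm of the kernel and on its level of self-exploration, a greedy
algorithm has expected regret $\cO(\ln M)$ (Theorem \ref{thm:upper}). No
smoothness is needed. Every system satisfying the assumptions of \cite{BGHZ} is
self-exploring in this larger class.

\item Suppose the memory may span the horizon and the kernel lies in $H^s$,
$s\in\mathbb N$. Under the corresponding bounds, the same method has expected
regret $\cO((\ln M)^2)$ if the initial state is zero, and $\cO(M^{1/(2s+3)})$
otherwise (Theorem \ref{thm:upper}).

\item If the state cost is nonzero, no algorithm improves any of these three
orders on any ball of the respective class (Theorem \ref{thm:lower}). This
includes algorithms that explore deliberately and learn within episodes.

\item Self-exploring kernels form an open dense set if the number of controls
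is at most the rank of the state cost (Proposition \ref{prop:generic}).
\end{itemize}

For example, take a memoryless system with a positive definite state cost, an
injective control matrix and a nonzero initial state. Add to its drift a small
unknown distributed delay with a square-integrable density. The minimax regret
has order $\ln M$ if the delay is confined to $[0,h]$ for some $h$ below the
horizon. It has order $M^{1/5}$ if $h$ equals the horizon.

The upper bounds rest on two estimates. The loss of a greedy policy is bounded
by a squared norm of the \emph{primitive} of the kernel error. Away from the
longest lags, that primitive can be estimated at the parametric rate from
closed-loop data, by solving one convex quadratic problem.

We take the self-exploration mechanism and the doubling cycles from
\cite{BGHZ}. That functionals of a nonparametric estimate can converge at the
parametric rate is a familiar principle \cite{BR}. Our estimator combines
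instrumental variables \cite{SS} with a continuum of moment conditions
\cite{CF}. Our derivative with respect to the horizon is an identity of
Chandrasekhar type \cite{Kai}. The lower bounds use the methods of Le Cam and
Assouad \cite{Tsy}, together with the idea from \cite{SF,ZS} that information
beyond that of the optimal policy must be paid for in regret.

\paragraph{Notation.}
We write $|\cdot|$ for the Euclidean or Frobenius norm, and
$(f*g)(t)=\int_0^tf(t-w)g(w)\,\d w$. For functions on $[0,S]$, we set
\[
\|f\|_S=\|f\|_{L^2(0,S)},\qquad \|f\|_{1,S}=\sup_{[0,S]}|f|+\|f'\|_S,
\]
and $\|f\|=\|f\|_T$, where $T$ is the horizon. Operators act on matrix-valued
functions column by column. A linear operator is \emph{causal} if, for each
$a$, it maps functions vanishing on $[0,a]$ to functions vanishing on $[0,a]$.
The \emph{primitive} of $\delta$ is $D(v)=\int_0^v\delta(w)\,\d w$.

\section{Problem formulation and main results}

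\subsection{Linear-quadratic reinforcement learning with memory}

Fix $T>0$, $n,d\in\mathbb N$, $x_0\in\R^n$, and symmetric matrices
$Q\succeq0$ and $R\succ0$ of sizes $n$ and $d$. All of these are known. Let
$p=n+d$, let $W$ be an $n$-dimensional Brownian motion on a filtered
probability space, and put $\bW=x_0+W$. A \emph{kernel} is a function
$\theta=(\alpha,\beta)\in L^2(0,T;\R^{n\times p})$, where $\alpha$ has $n$
columns and $\beta$ has $d$ columns. A control is a progressively measurable
$\R^d$-valued process $U$ with $\E\|U\|^2<\infty$. Its state and cost are
\begin{gather}
X_t=x_0+\int_0^t\theta(t-w)Z_w\,\d w+W_t,\qquad
Z=\begin{pmatrix}X\\U\end{pmatrix},\label{eq:state}\\
J^\theta(U)=\E\int_0^T\big(X_t^\top QX_t+U_t^\top RU_t\big)\,\d t.\notag
\end{gather}

Constant kernels $\theta\equiv(A,B)$ give the model of \cite{BGHZ}. If
$\theta(v)=\mu([0,v])$ for a finite matrix-valued measure $\mu$, then
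\eqref{eq:state} is the general linear delay equation with zero prehistory,
\[
\d X_t=\Big(\int_{[0,t]}\mu(\d v)Z_{t-v}\Big)\d t+\d W_t.
\]
Singularities such as $v^{-\gamma}$ with $\gamma<1/2$ are also allowed. The
learner knows that the true kernel belongs to one of the following spaces $\K$.
\begin{description}
\item[Case I (short memory).] For some $h\in[0,T)$, $\K$ consists of the
kernels that are constant on $(h,T)$, with the $L^2$ norm. This includes all
delay measures $\mu$ supported in $[0,h]$.
\item[Case II (full memory).] For some integer $s\ge1$,
$\K=H^s(0,T;\R^{n\times p})$. The drift is then $\theta(0)Z+\theta'*Z$.
\end{description}

We first describe the optimal control for a known kernel. Let $\cR^\theta$ be
the inverse of $f\mapsto f-\alpha*f$, and define
\[
\Phi^\theta=\cR^\theta I_n,\qquad g^\theta=\cR^\theta\beta,\qquad
G^\theta f=g^\theta*f.
\]
For $S\in(0,T]$, with adjoints taken in $L^2(0,S)$, put
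\begin{equation}\label{eq:response}
\cA^\theta_S=R+(G^\theta)^*QG^\theta,\quad
u^{\theta,S}=-(\cA_S^\theta)^{-1}(G^\theta)^*Q\Phi^\theta,\quad
x^{\theta,S}=\Phi^\theta+G^\theta u^{\theta,S}.
\end{equation}
The columns of
$z^{\theta,S}=\begin{psmallmatrix}x^{\theta,S}\\u^{\theta,S}\end{psmallmatrix}$
are the optimal trajectories of the noiseless problem on $[0,S]$, started from
the unit vectors. By Lemma \ref{lem:reg}, there is a unique bounded causal
operator $\cZ^\theta$ on $L^2(0,T;\R^n)$ such that
\begin{equation}\label{eq:Z}
\cZ^\theta(\one_{[r,T]}I_n)(t)=\one_{[r,T]}(t)\,z^{\theta,T-r}(t-r),
\qquad r\in[0,T).
\end{equation}
Let $\cU^\theta$ denote its last $d$ components. The optimal control is
$U^\theta=\cU^\theta\bW$ (Proposition \ref{prop:gap}).

A controller who believes in the kernel $\vt$ reconstructs $\bW$ as $X-\vt*Z$.
The \emph{greedy policy} $\psi^\vt$ is therefore
\begin{equation}\label{eq:greedy}
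U=\cU^\vt(X-\vt*Z).
\end{equation}
This equation determines $U$ causally from $X$ (Lemma \ref{lem:loop}).

Learning takes place over episodes $m=1,2,\dots$. Each episode is a fresh run
of \eqref{eq:state} with an independent Brownian motion $W^m$. A \emph{learning
algorithm} chooses $U^m_t$ as a measurable function of an independent random
seed, the earlier state paths, and $X^m$ up to time $t$. It is
\emph{admissible} on a set of kernels if, for each kernel in the set, the closed
loop has a strong solution with $\E\|U^m\|^2<\infty$, and solutions are pathwise
unique up to any stopping time. Its expected regret under $\theta$ is
\[
\Reg(M;\theta)=\sum_{m=1}^M\big(J^\theta(U^m)-J^\theta(U^\theta)\big).
\]

Self-exploration is expressed through the immediate reaction of the optimal
control to a noise increment at time $r$. Define
\[
K^\theta_r=u^{\theta,T-r}(0),\qquad
\zeta^\theta_r=\begin{pmatrix}I_n\\K^\theta_r\end{pmatrix},\qquad
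\Gamma^\theta(\eps)=\int_0^\eps\zeta_r^\theta(\zeta_r^\theta)^\top\d r.
\]
For a constant kernel, $K^\theta$ is the usual Riccati gain. In Case II,
$K^\theta$ is continuously differentiable (Lemma \ref{lem:reg}).

\begin{Definition}
A kernel $\theta\in\K$ is \emph{self-exploring} if $\Gamma^\theta(T-h)\succ0$
in Case I, and if $\rank\dot K^\theta_0=d$ in Case II.

For a quantitative version, fix a window $\eta$, with $\eta\in(0,T-h)$ in Case
I and $\eta\in(0,T/2]$ in Case II. For $\lambda>0$, call $\theta$
\emph{$\lambda$-exciting} if
\[
\Gamma^\theta(\eta)\succeq\lambda I_p\quad\text{(Case I)},\qquad
\Gamma^\theta(\eps)\succeq\lambda\eps^3I_p\ \text{ for all }\eps\in(0,\eta]
\quad\text{(Case II)}.
\]
\end{Definition}

\begin{Remark}[\textbf{A finite-dimensional condition}]\label{rem:finite}
In Case I, self-exploration says that there is no nonzero $\nu\in\R^d$ for
which $\nu^\top K_r^\theta$ is a.e.\ constant on $(0,T-h)$. Thus one
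$p\times p$ matrix certifies the identifiability of an entire function.
\end{Remark}

\begin{Proposition}\label{prop:generic}
\begin{enumerate}
\item[(1)] A self-exploring kernel is $\lambda$-exciting for some $\eta$ and
$\lambda>0$.
\item[(2)] Let $\theta\equiv(A,B)$. In Case I, for any $h<T$, $\theta$ is
self-exploring if and only if no nonzero $\nu$ satisfies
$\nu^\top K^\theta\equiv0$, which is the identifiability condition of
\cite{BGHZ}. If $Q\succ0$ and $\rank B=d$, then $\theta$ is self-exploring in
both cases.
\item[(3)] If $d\le\rank Q$, the self-exploring kernels form an open dense
subset of $\K$.
\end{enumerate}
\end{Proposition}

\subsection{Greedy least-squares algorithm and its regret bound}

Fix $L,\lambda>0$ and a window $\eta$, and let
$\B=\{\theta\in\K:\|\theta\|_\K\le L\}$. Suppose $\vt\in\B$ is
$\lambda$-exciting and $\psi^\vt$ is run for $m$ episodes on the system with
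kernel $\theta$. We construct an estimator of $\theta$ from these data.

Let $(e_i)_{i\ge1}$ be an orthonormal basis of $L^2(0,T;\R^{1\times p})$
consisting of $C^1$ functions. Write $\theta=\sum_i\theta_{[i]}e_i$ with
$\theta_{[i]}\in\R^n$. Then \eqref{eq:state} becomes a regression with
infinitely many observed regressors:
\begin{equation}\label{eq:regression}
\d X_t=\sum_i\theta_{[i]}\xi^i_t\,\d t+\d W_t,\qquad
\xi^i=(e_i*Z)'=e_i(0)Z+e_i'*Z.
\end{equation}

We divide the lags into blocks. Set $N=0$ in Case I and
$N=\lfloor(\log_2m)/(2s+3)\rfloor$ in Case II. For $0\le j\le N$, let
$\eps_j=2^{-j}\eta$ and $v_j=T-\eps_j$, and let $v_{-1}=0$. For $v\in(0,v_N]$,
let $j(v)$ be the index $j$ with $v\in(v_{j-1},v_j]$. For $a\in(0,v_N]$, define
the $n\times p$ matrices
\[
\varphi_j(r)=\one_{\{r\le\eps_j\}}(\zeta^\vt_r)^\top\Gamma^\vt(\eps_j)^{-1},
\qquad
\kappa_a(t,r)=\one_{\{0<t-r\le a\}}\,\varphi_{j(t-r)}(r).
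\]

The natural instrument for estimating $\int_0^a\theta$ is
$\int_0^t\d W_r^\top\kappa_a(t,r)$, but $W$ is not observed. However, by
\eqref{eq:regression}, the increments of $W$ are square-summable linear
combinations of the increments of the observed scalar processes
\[
(\widetilde Z^k)_{k\ge1}=(X^{(1)},\dots,X^{(n)},\,e_1*Z,\,e_2*Z,\dots),
\]
where $X^{(l)}$ is the $l$-th coordinate of $X$. We therefore use all of these
processes, and set
\[
H_t(a,k)=\int_0^t\kappa_a(t,r)\,\d\widetilde Z_r^k.
\]
We regard $H_t$ as an element of the Hilbert space $\sH$ with squared norm
\[
\|H_t\|_\sH^2=\int_0^{v_N}\omega(a)\sum_k|H_t(a,k)|^2\,\d a,\qquad
\omega(a)=T-a+|x_0|^2.
\]
Let $Y\in\sH^n$ and $V_i\in\sH$ be the averages over the $m$ episodes of
\[
\int_0^T\d X_t\otimes H_t\qquad\text{and}\qquad\int_0^T\xi^i_tH_t\,\d t,
\]
and let $Vf=\sum_if_{[i]}\otimes V_i$ for a kernel $f$. The estimator is
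\begin{equation}\label{eq:estimator}
\hat\theta=\argmin_{f\in\B}\Big\{\|Y-Vf\|_{\sH^n}^2+\frac1m\|f\|^2\Big\}.
\end{equation}
By Proposition \ref{prop:moments}, $V$ is almost surely bounded, so the
minimizer exists and is unique. On the exceptional null set we put
$\hat\theta=\vt$. For every $\theta$, the law of $X$ is absolutely continuous
with respect to that of $\bW$, since $X$ has a square-integrable drift. The
It\^o integrals above therefore have versions that do not depend on $\theta$.

\begin{algorithm}[H]
\caption{Greedy least-squares algorithm with unknown memory}\label{alg}
\begin{algorithmic}[1]
\STATE \textbf{Input}: $\K$, $L$, $\eta$, $\lambda$, and any
$\lambda$-exciting kernel $\theta_0\in\B$.
\FOR{$\ell=0,1,\dots$}
\STATE Run $\psi^{\theta_\ell}$ for $2^\ell$ episodes.
\STATE Compute $\hat\theta$ from these episodes by \eqref{eq:estimator}, with
$\vt=\theta_\ell$ and $m=2^\ell$.
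\STATE Set $\theta_{\ell+1}=\hat\theta$ if $\hat\theta$ is $\lambda$-exciting,
and $\theta_{\ell+1}=\theta_\ell$ otherwise.
\ENDFOR
\end{algorithmic}
\end{algorithm}

The initial kernel $\theta_0$ need not be close to the true kernel
$\theta^\star$. The latter is subject to the following assumption.

\begin{Assumption}\label{H}
The kernel $\theta^\star$ belongs to $\B$ and is $4\lambda$-exciting.
\end{Assumption}

Both main theorems involve the rate
\[
\rate(M)=\begin{cases}
\ln M&\text{in Case I},\\
(\ln M)^2&\text{in Case II with }x_0=0,\\
M^{1/(2s+3)}&\text{in Case II with }x_0\ne0.
\end{cases}
\]

\begin{Theorem}\label{thm:upper}
Algorithm \ref{alg} is admissible on $\B$. There is a constant $C$, depending
only on $T,n,d,Q,R,x_0,\K,L,\eta,\lambda$, such that for every $\theta^\star$
satisfying (H.\ref{H}),
\[
\Reg(M;\theta^\star)\le C\,\rate(M)\qquad\text{for all }M\ge2.
\]
\end{Theorem}

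\paragraph{Sketched proof of Theorem \ref{thm:upper}.}
For a kernel $\delta$ with primitive $D$, define the weak norm
\begin{equation}\label{eq:weak}
|\delta|_*^2=\int_0^T\omega(v)|D(v)|^2\,\d v
=\int_0^T\|D\|_S^2\,\d S+|x_0|^2\|D\|^2.
\end{equation}
Optimal responses lie in $H^1$ even when the kernel is only in $L^2$. An
integration by parts then bounds the loss of $\psi^\vt$ by
$C|\vt-\theta^\star|_*^2$ (Proposition \ref{prop:gap}). A Bessel inequality
shows that the fluctuations of $V$ are Hilbert--Schmidt, so the infinitely many
regressors cost only a constant factor (Proposition \ref{prop:moments}). Under
self-exploration, the population moment conditions contain a Volterra equation
of the second kind for the primitive of the error. Inverting this equation
bounds the weak norm (Proposition \ref{prop:error}). Summing over the cycles
gives the theorem.

\begin{Remark}[\textbf{Scope}]
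The algorithm uses continuous observations, and \eqref{eq:estimator} is a
convex problem in infinite dimensions. We do not analyze its discretization.
We also give no upper bound for full-memory kernels outside $H^1$.
\end{Remark}

\subsection{Regret lower bounds}

\begin{Theorem}\label{thm:lower}
Suppose $Q\ne0$. For every $\theta^\circ\in\K$ and $\varrho>0$, there are $c>0$
and $M_0$ such that every algorithm admissible on
$\{\theta\in\K:\|\theta-\theta^\circ\|_\K\le\varrho\}$ satisfies
\[
\sup_{\|\theta-\theta^\circ\|_\K\le\varrho}\Reg(M;\theta)\ge c\,\rate(M)
\qquad\text{for all }M\ge M_0.
\]
\end{Theorem}

\begin{Corollary}\label{cor}
Let $\theta^\circ\in\K$ be self-exploring. For every sufficiently small
$\varrho>0$,
\[
\inf_{\text{admissible algorithms}}\
\sup_{\|\theta-\theta^\circ\|_\K\le\varrho}\Reg(M;\theta)\asymp\rate(M)
\qquad\text{as }M\to\infty.
\]
\end{Corollary}

\paragraph{Sketched proof of Theorem \ref{thm:lower}.}
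Case I uses a constant perturbation of $\beta$. In Case II, we perturb $\beta$
by a bump of height $\Delta$ at lags within $2\eps$ of $T$. We also perturb
$\alpha$, so that the two changes cancel along the optimal response to a shock
at time zero. An optimal episode then carries information
$\cO(\Delta^2\eps^4)$ about the perturbation. Yet the optimal control changes
by about $\Delta\eps\bW_t$ for $t\in[\eps/2,\eps]$.

If $x_0\ne0$, ignoring this change costs $\Delta^2\eps^3$ per episode. The
regret accumulated before detection is then of order $1/\eps$. The $H^s$
constraint and the number of episodes lead to $\eps=M^{-1/(2s+3)}$. If $x_0=0$,
the cost is $\Delta^2\eps^4$ per episode. Each dyadic value of $\eps$ then
contributes $\ln M$, and about $\ln M$ such values are available.

\section{Proofs of Theorems \ref{thm:upper} and \ref{thm:lower}}

Constants $C,c>0$ may depend on the quantities listed in Theorem
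\ref{thm:upper}, and in Section \ref{sec:lower} on $\theta^\circ$ and
$\varrho$. They do not depend on $S,r,m,M,\eps$, or on the particular kernels
within the stated bounds. We drop the superscript $\theta$ when only one kernel
is present. Three elementary facts are used throughout.

First, let $\delta\in L^2$ have primitive $D$, and let $f\in H^1(0,S)$. Then
$\delta*f=Df(0)+D*f'$ and $(\delta*f)'=\delta f(0)+\delta*f'$. Hence
\begin{equation}\label{eq:parts}
\|\delta*f\|_S\le C\|D\|_S\|f\|_{1,S},\qquad
\|\delta*f\|_{1,S}\le C\|\delta\|_S\|f\|_{1,S}.
\end{equation}

Second, suppose a linear operator $\cV$ on $L^2(0,S)$ satisfies
\begin{equation}\label{eq:volterra}
\|\cV f\|_a\le C_0\|f\|_{L^1(0,a)}\qquad\text{for all }a\le S.
\end{equation}
Then $I-\cV$ has a causal inverse whose norm is bounded in terms of $C_0$ and
$T$. Indeed, one solves the equation by contraction on successive intervals of
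length $(2C_0)^{-2}$. This applies to $\cV f=\alpha*f$. It gives
$\cR f=f+\Phi'*f$ with $\Phi'=\cR\alpha\in L^2$. Thus $\cR$ commutes with
taking primitives, and is bounded for $\|\cdot\|_S$, $\|\cdot\|_\infty$ and
$\|\cdot\|_{1,S}$.

Third, let $\cT$ be a bounded operator from $L^2(0,T;\R^n)$ to a Hilbert space.
Call $\cT_r=\cT(\one_{[r,T]}I_n)$ its \emph{step response} at $r$. Since
$\bW=x_0+\int_0^T\one_{[r,T]}\,\d W_r$ as an $L^2$-valued integral,
\begin{equation}\label{eq:ito}
\cT\bW=\cT_0x_0+\int_0^T\cT_r\,\d W_r,\qquad
\E\|\cT\bW\|^2=\|\cT_0x_0\|^2+\int_0^T\|\cT_r\|^2\,\d r.
\end{equation}

\subsection{Regularity and stability of optimal responses and greedy policies}

\begin{Lemma}\label{lem:reg}
Let $\|\theta\|\le L$ and $S\in(0,T]$.
\begin{enumerate}
\item[(1)] The operator $\cA_S^{-1}$ has norm at most $C$ on $L^2(0,S)$, on
$C[0,S]$, and on $H^1(0,S)$ with the norm $\|\cdot\|_{1,S}$. Moreover,
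$\|z^S\|_{1,S}\le C$.
\item[(2)] There is a unique bounded operator $\cZ^\theta$ satisfying
\eqref{eq:Z}. It is causal and has norm at most $C$.
\item[(3)] Suppose $\theta$ and $\vt$ have $H^1$ norm at most $L$. Then
\begin{equation}\label{eq:lipS}
\|z^{\theta,S}-z^{\theta,S'}\|_{1,S'}\le C(S-S')\qquad\text{for }0<S'\le S.
\end{equation}
Also, $K^\theta\in C^1([0,T))$ and
$\|K^\theta-K^\vt\|_{C^1}\le C\|\theta-\vt\|_\infty$.
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) The $L^2$ bound follows from $\cA_S\succeq R$. The operators $G$ and $G^*$
map $L^2(0,S)$ into $C[0,S]$ with norm at most $\|g\|\le C$. The bound on
$C[0,S]$ thus follows from
\begin{equation}\label{eq:Ainv}
\cA_S^{-1}=R^{-1}-R^{-1}G^*QG\cA_S^{-1}.
\end{equation}
For $f\in H^1$, we have $(Gf)'=Gf'+gf(0)$ and
$(G^*f)'=G^*f'-g(S-\cdot)^\top f(S)$. So $G$ and $G^*$ are bounded for
$\|\cdot\|_{1,S}$.

Suppose first that $\theta$ is smooth, and let $y=\cA_S^{-1}f$ with $f\in H^1$.
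Then $g$ is smooth, so $y\in H^1$ by \eqref{eq:Ainv}. Differentiating
$\cA_Sy=f$ gives
\[
\cA_Sy'=f'-G^*Qg\,y(0)+g(S-\cdot)^\top Q(Gy)(S).
\]
The two bounds already proved yield $\|y\|_{1,S}\le C\|f\|_{1,S}$, with $C$
depending on $\theta$ only through its $L^2$ norm. For general $\theta$,
approximate it in $L^2$ by smooth kernels. The corresponding solutions converge
in $L^2$ and are bounded in $H^1$, so the estimate persists. Since
$\|\Phi\|_{1,S}\le C$, the bound on $z^S$ follows from \eqref{eq:response}.

(2) Let $\theta$ be smooth. The definition of $u^S$ is equivalent to
\begin{equation}\label{eq:foc}
Ru^S(t)+\int_t^Sg(w-t)^\top Qx^S(w)\,\d w=0,\qquad 0\le t\le S.
\end{equation}
After rescaling $[0,S]$ to $[0,1]$, this is an invertible linear equation in
each $C^k[0,1]$, with coefficients depending smoothly on $S>0$. Hence $z^S(t)$
is smooth in $(S,t)$. Differentiating in $S$ gives
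\begin{equation}\label{eq:dS}
\partial_Su^S=-\cA_S^{-1}b_S,\qquad\partial_Sx^S=G\,\partial_Su^S,\qquad
b_S=g(S-\cdot)^\top Qx^S(S).
\end{equation}
In particular, $\|\partial_Sz^S\|_S\le C$. With $z(t,r)=z^{T-r}(t-r)$, this and
(1) imply $\iint_{r<t}|\partial_rz|^2\le C$. The operator
\[
(\cZ^\theta f)(t)=z(t,t)f(t)-\int_0^t\partial_rz(t,r)f(r)\,\d r
\]
therefore has norm at most $C$, and it satisfies \eqref{eq:Z}.

For general $\theta$, take smooth approximations in $L^2$. The associated
operators are uniformly bounded and converge on step functions, so they
converge strongly. Uniqueness and causality follow from \eqref{eq:Z} and the
density of step functions.

(3) Now $\|g\|_{1,T}\le C$, so $\|b_S\|_{1,S}\le C$. For smooth $\theta$, (1)
and \eqref{eq:dS} give $\|\partial_Sz^S\|_{1,S}\le C$. Integrating in $S$
proves \eqref{eq:lipS}. Moreover,
\begin{equation}\label{eq:Kdot}
\dot K_r=(\cA_{T-r}^{-1}b_{T-r})(0).
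\end{equation}
The functions $g$ and $\Phi$ are Lipschitz in $\theta$ for the supremum norm.
By the resolvent identity on $C[0,S]$, so are $z^S$ and $\cA_S^{-1}b_S$,
uniformly in $S$. This proves the $C^1$ estimate for smooth kernels.
Approximation in $H^1$ extends both estimates, and \eqref{eq:Kdot}, to the
general case.
\end{proof}

\begin{Lemma}\label{lem:stab}
Let $\|\theta\|,\|\vt\|\le L$, and let $\delta=\theta-\vt$ have primitive $D$.
Then
\[
\|z^{\theta,S}-z^{\vt,S}\|_S\le C\|D\|_S,\qquad
\|z^{\theta,S}-z^{\vt,S}\|_{1,S}\le C\|\delta\|_S.
\]
\end{Lemma}

\begin{proof}
We omit $S$ and write $\delta=(\delta_\alpha,\delta_\beta)$. The equation
$x^\theta=I_n+\vt*z^\theta+\delta*z^\theta$ gives
$x^\theta=\Phi^\vt+G^\vt u^\theta+\cR^\vt(\delta*z^\theta)$. Inserting this into
\eqref{eq:foc}, and using $g=\beta+\alpha*g$, we obtain
\begin{align}
\cA^\vt(u^\theta-u^\vt)&=-(G^\theta-G^\vt)^*Qx^\theta
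-(G^\vt)^*Q\cR^\vt(\delta*z^\theta),\label{eq:du}\\
x^\theta-x^\vt&=G^\vt(u^\theta-u^\vt)+\cR^\vt(\delta*z^\theta),\label{eq:dx}\\
g^\theta-g^\vt&=\cR^\vt(\delta_\beta+\delta_\alpha*g^\theta).\label{eq:dg}
\end{align}
By \eqref{eq:dg}, $\|g^\theta-g^\vt\|_S\le C\|\delta\|_S$, and the primitive of
$g^\theta-g^\vt$ has $L^2(0,S)$ norm at most $C\|D\|_S$. After time reversal,
$(G^\theta-G^\vt)^*$ is convolution with $(g^\theta-g^\vt)^\top$. We can thus
apply \eqref{eq:parts} to both terms in \eqref{eq:du} and to the last term in
\eqref{eq:dx}. Both claims now follow from Lemma \ref{lem:reg}(1).
\end{proof}

The next lemma describes a greedy policy applied to a different system.

\begin{Lemma}\label{lem:loop}
Let $\|\theta\|,\|\vt\|\le L$. Equation \eqref{eq:greedy} determines $U$
causally from $X$. The system \eqref{eq:state}, \eqref{eq:greedy} is pathwise
uniquely solvable on every initial interval, and
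\begin{equation}\label{eq:loop}
Z_t=y_0(t)x_0+\int_0^ty_r(t-r)\,\d W_r.
\end{equation}
Here the functions $y_r$ are deterministic, $y_r(0)=\zeta^\vt_r$, and
\begin{equation}\label{eq:ybounds}
\|y_r\|_{1,T-r}\le C,\qquad\|y_r-z^{\theta,T-r}\|_{T-r}\le C\|D\|_{T-r},
\end{equation}
where $D$ is the primitive of $\delta=\theta-\vt$. If $\|\vt\|_{H^1}\le L$, then
also
\begin{equation}\label{eq:ylip}
\|y_r-y_0\|_{1,T-r}\le Cr.
\end{equation}
\end{Lemma}

\begin{proof}
Convolution with an $L^2$ function, followed by a bounded causal operator,
satisfies \eqref{eq:volterra}. This proves the first assertion.

The state component of $\cZ^\vt f$ equals $f+\vt*\cZ^\vt f$, because this holds
for step functions. Hence \eqref{eq:state} and \eqref{eq:greedy} are together
equivalent to
\begin{equation}\label{eq:fixed}
Z=\cZ^\vt\bW+\cZ^\vt(\delta*Z).
\end{equation}
By \eqref{eq:volterra} again, $Z$ is the image of $\bW$ under a bounded causal
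operator. Let $y_r(\cdot-r)$ be its step response. Then \eqref{eq:ito} gives
\eqref{eq:loop}.

To identify $y_r$, put $q_r=(\delta*z^{\vt,T-r})'$. By \eqref{eq:parts},
$\|q_r\|_{T-r}\le C$. Minkowski's inequality and \eqref{eq:volterra} show that
\begin{equation}\label{eq:chi}
\chi_r(v)=q_r(v)+\int_0^vq_{r+w}(v-w)\chi_r(w)\,\d w
\end{equation}
has a unique solution, and that $\|\chi_r\|_{T-r}\le C$. We claim that
\begin{equation}\label{eq:y}
y_r(v)=z^{\vt,T-r}(v)+\int_0^vz^{\vt,T-r-w}(v-w)\chi_r(w)\,\d w.
\end{equation}
Indeed, by \eqref{eq:chi}, the convolution of $\delta$ with the right-hand side
is the primitive of $\chi_r$. By \eqref{eq:Z}, the integral in \eqref{eq:y} is
the image of that primitive under $\cZ^\vt$, after the time shift by $r$. So the
right-hand side solves \eqref{eq:fixed} with a step input, and the claim
follows by uniqueness.

If $\|f_w\|_{1,S-w}\le C_1$ for all $w$, then
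$v\mapsto\int_0^vf_w(v-w)\chi(w)\,\d w$ has derivative
\[
f_v(0)\chi(v)+\int_0^vf_w'(v-w)\chi(w)\,\d w.
\]
Its $\|\cdot\|_{1,S}$ norm is therefore at most $CC_1\|\chi\|_S$. Applied to
\eqref{eq:y}, this gives the first bound in \eqref{eq:ybounds}. Next,
\eqref{eq:fixed} and \eqref{eq:parts} give
\[
\|y_r-z^{\vt,T-r}\|_{T-r}\le C\|\delta*y_r\|_{T-r}\le C\|D\|_{T-r}.
\]
Lemma \ref{lem:stab} then yields the second bound in \eqref{eq:ybounds}.

Finally, let $\|\vt\|_{H^1}\le L$. By \eqref{eq:lipS} and \eqref{eq:parts},
$\|q_{r+w}-q_w\|_{T-r-w}\le Cr$. Subtracting the equations \eqref{eq:chi} for
$r$ and $0$ gives $\|\chi_r-\chi_0\|_{T-r}\le Cr$. Subtracting the equations
\eqref{eq:y} and using the preceding paragraph gives \eqref{eq:ylip}.
\end{proof}

\begin{Lemma}\label{lem:excite}
There is $c_0>0$ with the following property. If $\theta\in\B$ is
$4\lambda$-exciting, $\vt\in\B$ and $|\theta-\vt|_*\le c_0$, then $\vt$ is
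$\lambda$-exciting.
\end{Lemma}

\begin{proof}
Let $\delta=\theta-\vt$ have primitive $D$, and let $E_r=K_r^\vt-K_r^\theta$.
Note that $b^\top\Gamma(\eps)b=\|b^\top\zeta\|_\eps^2$ for $b\in\R^p$.

Consider Case I. Since $D$ is bounded,
$\|D\|^2\le\eps^{-1}|\delta|_*^2+C\eps$ for all $\eps\in(0,T)$. So $\|D\|\to0$
uniformly as $|\delta|_*\to0$. Apply the inequality
$|f(0)|^2\le S^{-1}\|f\|_S^2+2\|f\|_S\|f'\|_S$ to $f=u^{\theta,S}-u^{\vt,S}$
with $S\ge T-\eta$. Lemma \ref{lem:stab} shows that $\sup_{r\le\eta}|E_r|\to0$
uniformly, which proves the claim.

In Case II, $\B$ is compact in $C[0,T]$, so $\|\delta\|_\infty\to0$ uniformly
as $|\delta|_*\to0$. By Lemma \ref{lem:reg}(3), $\|E\|_{C^1}\to0$ as well. For
$b=(b_1,\nu)\in\R^n\times\R^d$, set $\tilde b=(b_1+E_0^\top\nu,\nu)$. Then
$b^\top\zeta_r^\vt=\tilde b^\top\zeta_r^\theta+\nu^\top(E_r-E_0)$, and hence
\[
\|b^\top\zeta^\vt\|_\eps\ge
\big(2\sqrt\lambda\,(1-|E_0|)-\|\dot E\|_\infty\big)\eps^{3/2}|b|,
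\qquad\eps\le\eta.
\]
For small $c_0$, the bracket is at least $\sqrt\lambda$.
\end{proof}

\begin{proof}[Proof of Proposition \ref{prop:generic}]
(1) In Case I, use the continuity of $\Gamma^\theta(\cdot)$. In Case II, for
$b=(b_1,\nu)$,
\[
\zeta_r^\top b=(b_1+K_0^\top\nu)+r\dot K_0^\top\nu+o(r)|\nu|.
\]
By scaling, $\int_0^\eps|a_0+ra_1|^2\,\d r\ge c(\eps|a_0|^2+\eps^3|a_1|^2)$ for
all vectors $a_0,a_1$. Since $\dot K_0^\top$ is injective, we obtain
$\|b^\top\zeta\|_\eps^2\ge c\eps^3|b|^2$ for all small $\eps$.

(2) Here $K_r=-R^{-1}B^\top P_r$, where $P$ solves the Riccati equation with
$P_T=0$. This function is analytic in $r$ and vanishes at $T$. If $\nu^\top K$
is constant on an interval, it is therefore identically zero. The first claim
follows from Remark \ref{rem:finite}.

Differentiating the Riccati equation gives $-\dot P_r=\Psi_r^\top Q\Psi_r$,
where $\Psi_r$ is the invertible transition matrix of $A+BK$ from time $r$ to
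time $T$. Thus
\begin{equation}\label{eq:markov}
\dot K_0=R^{-1}B^\top\Psi_0^\top Q\Psi_0.
\end{equation}
This matrix has rank $d$ if $Q\succ0$ and $\rank B=d$. That rank condition
implies self-exploration in both cases.

(3) Openness follows from Lemma \ref{lem:stab} in Case I and from Lemma
\ref{lem:reg}(3) in Case II.

For density, choose $B_1$ with $\rank(B_1^\top Q)=d$, and let
$\theta^1\equiv(0,\eps B_1)$. Then $\Psi_0=I_n+\cO(\eps^2)$, so $\theta^1$ is
self-exploring for small $\eps>0$ by \eqref{eq:markov}. Consider the line
$\tau\mapsto\theta+\tau(\theta^1-\theta)$ through an arbitrary $\theta\in\K$.
The operators inverted in the definitions of $\cR$ and $u^S$ are analytic in
$\tau$. Their inverses are bounded uniformly in $S$ and locally uniformly in
$\tau\in\R$. Neumann series show that $z^S\in C[0,S]$ is analytic in $\tau$,
with the same uniformity. Hence $\det\Gamma(T-h)$ is analytic in $\tau$. In Case
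II, so is $\det(\dot K_0\dot K_0^\top)$, by \eqref{eq:Kdot}. The relevant
determinant is nonzero at $\tau=1$, so it is nonzero for some $\tau$
arbitrarily close to $0$.
\end{proof}

\subsection{Moment bounds for the least-squares estimator}\label{sec:moments}

Fix $\theta,\vt\in\B$, with $\vt$ $\lambda$-exciting, and let $Z$ be given by
\eqref{eq:loop}. For $f\in L^2$ with $p$ columns, set
\[
\cL_rf=(f*y_r)'=f\zeta_r^\vt+f*y_r'\qquad\text{on }[0,T-r].
\]
By the stochastic Fubini theorem, $f*Z$ is absolutely continuous. Its
derivative $\xi^f$ satisfies
\begin{equation}\label{eq:xi}
\xi^f_t=(\cL_0f)(t)x_0+\int_0^t(\cL_rf)(t-r)\,\d W_r,\qquad
\E\|\xi^f\|^2\le C\|f\|^2.
\end{equation}
In particular, $\xi^i=\xi^{e_i}$, and the series in \eqref{eq:regression}
converges to $\xi^\theta$ in $L^2(\Omega\times[0,T])$.

\begin{Lemma}\label{lem:bessel}
\begin{enumerate}
\item[(1)] For every deterministic $\phi\in L^2(0,T;\R)$,
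\[
\sum_i\E\Big(\int_0^T\phi(t)\xi^i_t\,\d t\Big)^2\le C\|\phi\|^2.
\]
\item[(2)] If $\phi$ is a scalar process such that each $\phi_t$ is a constant
plus a Wiener integral with respect to $W$, then
\[
\sum_i\Var\Big(\int_0^T\phi_t\xi_t^i\,\d t\Big)\le C\,\E\|\phi\|^2.
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
(1) By \eqref{eq:xi}, the integral equals $c_i(0)x_0+\int_0^Tc_i(r)\,\d W_r$,
where
\[
c_i(r)=\int_0^{T-r}e_i(w)\Big[\phi(r+w)\zeta^\vt_r
+\int_0^{T-r-w}\phi(r+w+v)y_r'(v)\,\d v\Big]\d w.
\]
By Young's inequality and \eqref{eq:ybounds}, the bracket has $L^2(\d w)$ norm
at most $C\|\phi\|$. Parseval's identity gives
$\sum_i|c_i(r)|^2\le C\|\phi\|^2$ for every $r$. The It\^o isometry completes
the proof.

(2) Assume $\E\|\phi\|^2<\infty$, and fix $i$. Let $k^\phi_t$ and $k^\xi_t$ be
the integrands of the Wiener integrals in $\phi_t$ and $\xi^i_t$. Define
\[
f_1=\int_0^T\E[\phi_t]\,k_t^\xi\,\d t,\qquad
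f_2=\int_0^T\E[\xi^i_t]\,k^\phi_t\,\d t,\qquad
f_3=\int_0^Tk_t^\phi\otimes k_t^\xi\,\d t.
\]
The first chaos of $\int\phi\xi^i$ has kernel $f_1+f_2$. The kernel of its
second chaos is the symmetrization of $f_3$. Let $\tilde\phi$ be a copy of
$\phi$ that is independent of $W$. Then
\[
\Var\Big(\int_0^T\phi_t\xi^i_t\,\d t\Big)
\le2\big(\|f_1\|_{L^2}^2+\|f_2\|_{L^2}^2+\|f_3\|_{L^2}^2\big)
\le2\,\E\Big(\int_0^T\tilde\phi_t\xi_t^i\,\d t\Big)^2.
\]
Sum over $i$ and apply (1) conditionally on $\tilde\phi$.
\end{proof}

Let $\sigma_m=1$ in Case I. In Case II, let $\sigma_m=1+\ln m$ if $x_0=0$, and
$\sigma_m=m^{1/(2s+3)}$ otherwise. Define the deterministic operator
\[
\overline Vf=\E\int_0^T\xi_t^f\otimes H_t\,\d t.
\]

\begin{Proposition}\label{prop:moments}
The operator $\overline V$ is bounded from $L^2$ to $\sH^n$, and so is $V$
almost surely. Moreover,
\[
\E\|Y-V\theta\|_{\sH^n}^2+\E\|V-\overline V\|_{\mathrm{op}}^2\le C\sigma_m/m.
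\]
\end{Proposition}

\begin{proof}
Apply Lemma \ref{lem:bessel}(1) to the entries of $\kappa_a(t,\cdot)$ for the
indices $k>n$. For $k\le n$, use $\d X=\xi^\theta\d t+\d W$ and \eqref{eq:xi}.
Together these give
\[
\sum_k\E|H_t(a,k)|^2\le C\int_0^t|\kappa_a(t,r)|^2\,\d r.
\]
Since $\|\varphi_j\|^2=\tr\Gamma^\vt(\eps_j)^{-1}$, we have
\[
\iint|\kappa_a|^2\le\sum_{j\le j(a)}(v_j-v_{j-1})\tr\Gamma^\vt(\eps_j)^{-1}.
\]
In Case I this is at most $C$. In Case II it is at most
$C\sum_{j\le j(a)}\eps_j^{-2}\le C(T-a)^{-2}$, and
\[
\int_0^{v_N}\omega(a)(T-a)^{-2}\,\d a\le\ln(T/\eps_N)+|x_0|^2/\eps_N,
\qquad\eps_N\asymp m^{-1/(2s+3)}.
\]
Thus, in both cases,
\begin{equation}\label{eq:Hbound}
\E\int_0^T\|H_t\|_\sH^2\,\d t\le C\sigma_m.
\end{equation}

The Cauchy--Schwarz inequality and \eqref{eq:xi} now show that $\overline V$ is
bounded. Apply Lemma \ref{lem:bessel}(2) to each coordinate of $H$ in an
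orthonormal basis of $\sH$. By independence of the episodes,
\[
\E\|V-\overline V\|_{\mathrm{op}}^2
\le\sum_i\E\|V_i-\E V_i\|_\sH^2\le C\sigma_m/m.
\]
Finally, by \eqref{eq:regression}, $Y-V\theta$ is the average of $m$ independent
copies of $\int_0^T\d W_t\otimes H_t$. The process $H$ is adapted, so the It\^o
isometry and \eqref{eq:Hbound} give the remaining bound.
\end{proof}

\subsection{Regret analysis of the greedy algorithm}

\paragraph{Step 1: The performance gap.}

\begin{Proposition}\label{prop:gap}
Let $\|\theta\|,\|\vt\|\le L$, and write $(X^\theta,U^\theta)$ for the
components of $\cZ^\theta\bW$. Every control $U$, with state $X$, satisfies
\begin{equation}\label{eq:identity}
J^\theta(U)-J^\theta(U^\theta)
=\E\|Q^{1/2}(X-X^\theta)\|^2+\E\|R^{1/2}(U-U^\theta)\|^2.
\end{equation}
If $U$ is generated by $\psi^\vt$, this quantity is at most $C|\theta-\vt|_*^2$.
\end{Proposition}

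\begin{proof}
By \eqref{eq:fixed} with $\vt=\theta$, $X^\theta$ is the state of $U^\theta$.
Hence $X-X^\theta=G(U-U^\theta)$. The two sides of \eqref{eq:identity} thus
differ by
\[
2\,\E\langle U-U^\theta,\,RU^\theta+G^*QX^\theta\rangle_{L^2(0,T)}.
\]
The second argument is the image of $\bW$ under a bounded operator. By
\eqref{eq:foc}, the step response of this operator at $r$ vanishes on $[r,T]$.
By \eqref{eq:ito}, the second argument at time $t$ is therefore a Wiener
integral over $[t,T]$. It is orthogonal to $U_t-U_t^\theta$, which proves
\eqref{eq:identity}.

Under $\psi^\vt$, the step responses of $Z-\cZ^\theta\bW$ are the shifted
functions $y_r-z^{\theta,T-r}$. The last claim follows from \eqref{eq:ito},
\eqref{eq:ybounds} and \eqref{eq:weak}.
\end{proof}

\paragraph{Step 2: The estimation error.}

\begin{Proposition}\label{prop:error}
Let $\theta,\vt\in\B$, with $\vt$ $\lambda$-exciting. Then the estimator
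\eqref{eq:estimator} satisfies $\E|\hat\theta-\theta|_*^2\le C\sigma_m/m$.
\end{Proposition}

\begin{proof}
We first prove a deterministic inequality. For every $f\in\K$ with
$\|f\|_\K\le2L$,
\begin{equation}\label{eq:coercive}
|f|_*^2\le C\|\overline Vf\|_{\sH^n}^2+C\sigma_m/m.
\end{equation}
Let $D$ be the primitive of $f$.

\emph{Extracting the natural instrument.} By \eqref{eq:regression},
$\d W^{(l)}=\sum_kc_{lk}\,\d\widetilde Z^k$ with deterministic coefficients
satisfying $\sum_{l,k}c_{lk}^2=n+\|\theta\|^2$. Consequently,
\[
H^*_t(a):=\int_0^t\d W_r^\top\kappa_a(t,r)
=\sum_{l,k}c_{lk}\,\big(\text{row $l$ of }H_t(a,k)\big).
\]
Set $\Lambda(a)=\E\int_0^T\xi_t^fH_t^*(a)\,\d t$. The Cauchy--Schwarz inequality
in $(l,k)$ gives
\begin{equation}\label{eq:Lambda}
\int_0^{v_N}\omega(a)|\Lambda(a)|^2\,\d a\le(n+L^2)\|\overline Vf\|_{\sH^n}^2.
\end{equation}

\emph{A Volterra equation for $D$.} If $v\le v_j$ and $r\le\eps_j$, then
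$r+v\le T$. Also, $\int\zeta_r^\vt\varphi_j(r)\,\d r=I_p$. The It\^o isometry
and \eqref{eq:xi} therefore give
\begin{equation}\label{eq:second}
\Lambda(a)=\int_0^a\!\int_0^{\eps_{j(v)}}(\cL_rf)(v)\varphi_{j(v)}(r)\,\d r\,\d v
=D(a)+\int_0^a(f*\Pi_{j(v)})(v)\,\d v,
\end{equation}
where $\Pi_j=\int_0^{\eps_j}y_r'\varphi_j(r)\,\d r$ is a function on $[0,v_j]$.

We claim that $\|\Pi_j\|_{v_j}\le C$. In Case I, this follows from
\eqref{eq:ybounds}. In Case II, the first $n$ rows of
$\int\zeta^\vt\varphi_j=I_p$ read $\int\varphi_j=(I_n,0)$. Hence
\[
\Pi_j=y_0'\,(I_n,0)+\int_0^{\eps_j}(y_r'-y_0')\varphi_j(r)\,\d r.
\]
By \eqref{eq:ylip}, the last term has norm at most
$C\eps_j^{3/2}\|\varphi_j\|\le C$. This proves the claim.

The last integral in \eqref{eq:second} equals
\[
\sum_{j\le j(a)}\big[(D*\Pi_j)(a\wedge v_j)-(D*\Pi_j)(v_{j-1})\big].
\]
It follows that $|D(a)|\le|\Lambda(a)|+C(1+j(a))\|D\|_a$. Moreover,
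$\int_0^{v_N}(1+j(a))^2\,\d a\le T+\sum_j(1+j)^2\eps_j\le C$. Gronwall's
inequality for $a\mapsto\|D\|_a^2$ now yields
\begin{equation}\label{eq:gronwall}
\|D\|_a^2\le C\|\Lambda\|_a^2,\qquad a\le v_N.
\end{equation}

\emph{The remaining lags.} In Case I, $D$ is affine on $[h,T]$ and $v_N>h$.
Hence $\|D\|^2\le C\|D\|_{v_N}^2$.

In Case II, let $P$ be the Taylor polynomial of $D$ of degree $s$ at $T$. Since
$\|D^{(s+1)}\|\le2L$, we have $\|D-P\|_{L^2(T-2\eps_N,T)}\le C\eps_N^{s+1}$. By
scaling, the $L^2$ norms of $P$ on the two halves of this interval are
comparable. Therefore
\[
\|D\|^2\le C\|D\|_{v_N}^2+C\eps_N^{2s+2}.
\]

By \eqref{eq:weak},
$|f|_*^2\le\int_0^{v_N}\|D\|_a^2\,\d a+(\eps_N+|x_0|^2)\|D\|^2$. Combining this
with \eqref{eq:gronwall} gives
\[
|f|_*^2\le C\int_0^{v_N}\omega(a)|\Lambda(a)|^2\,\d a
+C(\eps_N+|x_0|^2)\eps_N^{2s+2},
\]
where the last term is absent in Case I. In Case II, that term is at most
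$C\sigma_m/m$. Together with \eqref{eq:Lambda}, this proves \eqref{eq:coercive}.

\emph{Conclusion.} Comparing $\hat\theta$ with $\theta$ in \eqref{eq:estimator}
gives $\|V(\hat\theta-\theta)\|_{\sH^n}\le2\|Y-V\theta\|_{\sH^n}+L/\sqrt m$.
Hence
\[
\|\overline V(\hat\theta-\theta)\|_{\sH^n}
\le2\|Y-V\theta\|_{\sH^n}+L/\sqrt m+2L\|V-\overline V\|_{\mathrm{op}}.
\]
Apply \eqref{eq:coercive} to $f=\hat\theta-\theta$, and use Proposition
\ref{prop:moments}.
\end{proof}

\paragraph{Step 3: Proof of Theorem \ref{thm:upper}.}
By construction, every $\theta_\ell$ lies in $\B$ and is $\lambda$-exciting.
Admissibility follows from Lemma \ref{lem:loop}.

Let $\hat\theta$ be the estimate computed in cycle $\ell$. If it is rejected,
then $|\hat\theta-\theta^\star|_*>c_0$ by Lemma \ref{lem:excite}. Since $\B$ is
bounded for $|\cdot|_*$, we have, whether or not $\hat\theta$ is accepted,
\[
|\theta_{\ell+1}-\theta^\star|_*\le C|\hat\theta-\theta^\star|_*.
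\]
Proposition \ref{prop:error}, applied conditionally on the earlier cycles,
gives $\E|\theta_{\ell+1}-\theta^\star|_*^2\le C2^{-\ell}\sigma_{2^\ell}$. The
first $M$ episodes belong to cycles with $\ell\le\log_2M$. By Proposition
\ref{prop:gap},
\[
\Reg(M;\theta^\star)
\le C\sum_{\ell\le\log_2M}2^\ell\,\E|\theta_\ell-\theta^\star|_*^2
\le C+C\sum_{\ell\le\log_2M}\sigma_{2^\ell}\le C\,\rate(M).\tag*{$\square$}
\]

\subsection{Analysis of the lower bounds}\label{sec:lower}

Fix an admissible algorithm. The kernels $\theta,\theta'$ below lie in the ball
of Theorem \ref{thm:lower}; in this subsection $\theta'$ denotes a second
kernel, not a derivative. Let $\P^m_\theta$ be the law under $\theta$ of the
seed and the first $m$ state paths. Define the following functions of the data:
\[
\bW^{\theta,m}=X^m-\theta*Z^m,\qquad
\Xi^{\theta,m}=U^m-\cU^\theta\bW^{\theta,m}.
\]
For an interval $I\subset[0,T]$, let
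$\rho_m^I(\theta)=\E_\theta\|\Xi^{\theta,m}\|_{L^2(I)}^2$. By
\eqref{eq:identity},
\begin{equation}\label{eq:reglow}
\Reg(M;\theta)\ge c\sum_{m\le M}\rho_m^{[0,T]}(\theta).
\end{equation}
The information that an optimal episode carries in a direction $\delta$ is
\begin{equation}\label{eq:info}
\cI^\theta(\delta)=\E\|(\delta*\cZ^\theta\bW)'\|^2
=\|(\delta*z^{\theta,T})'x_0\|^2+\int_0^T\|(\delta*z^{\theta,S})'\|_S^2\,\d S.
\end{equation}

\paragraph{Step 1: A two-point inequality.}

\begin{Lemma}\label{lem:two}
There is $c_1>0$ with the following property. Let $m\le M$, and suppose
$\delta=\theta'-\theta\in H^1$ satisfies
\begin{equation}\label{eq:small}
m\,\cI^\theta(\delta)+\big(|\delta(0)|+\|\delta'\|_{L^1}\big)^2\Reg(M;\theta)
\le c_1.
\end{equation}
Let $F\in L^2(I)$ be the image of $\bW^{\theta,m}$ under a bounded linear
operator, and suppose that, pathwise,
\[
\|F\|_{L^2(I)}\le
C_1\big(\|\Xi^{\theta,m}\|_{L^2(I)}+\|\Xi^{\theta',m}\|_{L^2(I)}\big).
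\]
Then $\rho_m^I(\theta)+\rho^I_m(\theta')\ge\E_\theta\|F\|_{L^2(I)}^2/(96C_1^2)$.
\end{Lemma}

\begin{proof}
We first show that
\begin{equation}\label{eq:tv}
\TV(\P_\theta^m,\P_{\theta'}^m)^2
\le\frac14\sum_{i\le m}\E_\theta\|(\delta*Z^i)'\|^2.
\end{equation}
Concatenate the $m$ episodes under $\theta$. Stop when the accumulated integral
of $|(\delta*Z^i)'|^2$ reaches a level $k$. By Girsanov's theorem, subtracting
the stopped drift $(\delta*Z^i)'$ from the noise gives a Brownian motion under
an equivalent measure $\mathbb Q_k$. Up to the stopping time, the observed path
solves the closed-loop equation for $\theta'$ driven by this Brownian motion.
By admissibility, it agrees until then with the strong solution for $\theta'$.
The relative entropy of the original measure with respect to $\mathbb Q_k$ is
at most half the sum in \eqref{eq:tv}. Under the original measure, the
probability of stopping tends to zero as $k\to\infty$. Pinsker's inequality now
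gives \eqref{eq:tv}.

Next, we have
\[
Z^i=\cZ^\theta\bW^{\theta,i}
+\begin{pmatrix}G^\theta\Xi^{\theta,i}\\\Xi^{\theta,i}\end{pmatrix},\qquad
\|(\delta*f)'\|\le\big(|\delta(0)|+\|\delta'\|_{L^1}\big)\|f\|.
\]
By \eqref{eq:reglow}, the right-hand side of \eqref{eq:tv} is at most $C$ times
the left-hand side of \eqref{eq:small}. Choose $c_1$ so that the total variation
distance is at most $1/24$.

In the rest of the proof, norms are taken in $L^2(I)$. Under $\theta$, $F$ is
Gaussian, so $\E_\theta\|F\|^4\le3(\E_\theta\|F\|^2)^2$. By the Paley--Zygmund
inequality, the event $\{\|F\|^2\ge\frac12\E_\theta\|F\|^2\}$ has
$\P_\theta^m$-probability at least $1/12$. It therefore has mass at least $1/24$
under the measure $\P^m_\theta\wedge\P^m_{\theta'}$. Integrating
$\|\Xi^{\theta,m}\|^2+\|\Xi^{\theta',m}\|^2\ge\|F\|^2/(2C_1^2)$ against this
measure proves the lemma.
\end{proof}

We shall average $\rho_m^I$ over finite-dimensional families of smooth
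perturbations on which the regret is bounded. On such a family, $\rho^I_m$ is
lower semicontinuous by \eqref{eq:tv} and truncation, and hence measurable.

\paragraph{Step 2: Perturbations at the longest lags.}
Write $\Psi^\theta=x^{\theta,T}(T)$.

\begin{Lemma}\label{lem:edge}
Consider Case II, and fix $B_1\in\R^{n\times d}$. For each
$\eps\in(0,1\wedge T/4)$, there is a smooth kernel $\delta_\eps$ that vanishes
on $[0,T-2\eps]$, satisfies $\|\delta_\eps^{(k)}\|_\infty\le C\eps^{-k}$ for
$0\le k\le s$, and has the following properties.
\begin{enumerate}
\item[(1)] For every $\theta$ in the ball,
\[
\cI^\theta(\delta_\eps)\le C\eps^2\big(\eps+\|\theta-\theta^\circ\|\big)^2
+C\eps|x_0|^2\|\theta-\theta^\circ\|^2.
\]
\item[(2)] If $\theta$ and $\theta'=\theta+\Delta\delta_\eps$ lie in the ball,
with $\Delta>0$, then uniformly for $0\le r\le t\le\eps$,
\[
u^{\theta',T-r}(t-r)-u^{\theta,T-r}(t-r)
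=-\Delta\eps\big(R^{-1}B_1^\top Q\Psi^\theta+\cO(\eps^{1/2})\big).
\]
\end{enumerate}
\end{Lemma}

\begin{proof}
Fix $\phi\in C_c^\infty((1,2))$ with $\int\phi=1$, and set
$\delta_\beta(v)=\phi((T-v)/\eps)B_1$. Let $z^\circ=z^{\theta^\circ,T}$ have
components $x^\circ$ and $u^\circ$. We choose $\delta_\alpha$ so that
$\delta_\eps=(\delta_\alpha,\delta_\beta)$ satisfies $\delta_\eps*z^\circ=0$.
After differentiation, this condition reads
\[
\delta_\alpha+\delta_\alpha*(x^\circ)'
=-\delta_\beta u^\circ(0)-\delta_\beta*(u^\circ)'.
\]
Using the resolvent kernel of this Volterra equation, we obtain
$\delta_\alpha=-\delta_\beta u^\circ(0)+\delta_\beta*q$, where $q\in L^2$ does
not depend on $\eps$. Smoothness, the support property and the derivative
bounds follow.

(1) If $S\le T-2\eps$, then $\delta_\eps*z^{\theta,S}=0$ on $[0,S]$. Otherwise,
write $\delta_\eps*z^{\theta,S}=\delta_\eps*(z^{\theta,S}-z^\circ)$. Since
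$\|\delta_\eps\|\le C\eps^{1/2}$, the estimates \eqref{eq:parts},
\eqref{eq:lipS} and Lemma \ref{lem:stab} give
\[
\|(\delta_\eps*z^{\theta,S})'\|_S
\le C\eps^{1/2}\big(T-S+\|\theta-\theta^\circ\|\big).
\]
Substituting into \eqref{eq:info} proves (1).

(2) Put $S=T-r$. By \eqref{eq:du} with $\vt=\theta'$,
\begin{equation}\label{eq:edge}
\cA_S^{\theta'}(u^{\theta,S}-u^{\theta',S})
=(G^{\theta'}-G^\theta)^*Qx^{\theta,S}
+\Delta(G^{\theta'})^*Q\cR^{\theta'}(\delta_\eps*z^{\theta,S}).
\end{equation}
In Case II, the functions $g$ and $\Phi'$ are uniformly bounded. The function
$\cR^{\theta'}(\delta_\eps*z^{\theta,S})$ is $\cO(\eps)$ and is supported in
$[T-2\eps,S]$. So the second term in \eqref{eq:edge} is uniformly
$\cO(\Delta\eps^2)$.

By \eqref{eq:dg}, $g^{\theta'}-g^\theta$ vanishes on $[0,T-2\eps]$ and equals
$\Delta(\delta_\beta+\cO(\eps))$ afterwards. At a point $v$, the first term in
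\eqref{eq:edge} equals
\[
\int_0^{S-v}(g^{\theta'}-g^\theta)(w)^\top Qx^{\theta,S}(v+w)\,\d w.
\]
This is $\cO(\Delta\eps)$ everywhere and vanishes for $v\ge2\eps$. Hence the
right-hand side of \eqref{eq:edge} has $L^2$ norm $\cO(\Delta\eps^{3/2})$.

Now take $v=t-r$, so that $S-v=T-t\ge T-\eps$. The range of integration then
contains the support of $\delta_\beta$, whose integral is $\eps B_1$. By Lemma
\ref{lem:reg}, $x^{\theta,S}=\Psi^\theta+\cO(\eps^{1/2})$ on $[T-2\eps,S]$. The
first term therefore equals
$\Delta\eps(B_1^\top Q\Psi^\theta+\cO(\eps^{1/2}))$ at this point. Finally, by
\eqref{eq:Ainv}, $(\cA^{\theta'}_S)^{-1}-R^{-1}$ is bounded from $L^2(0,S)$ to
$C[0,S]$. This proves (2).
\end{proof}

\paragraph{Step 3: Proof of Theorem \ref{thm:lower}.}
Let $M$ be large. We may assume that $\Reg(M;\theta)\le\rate(M)$ throughout the
ball, since otherwise there is nothing to prove.

\emph{Case I.} Choose $B_1$ with $B_1^\top Q\ne0$. Choose $\tau_0>0$ so that
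$\theta_\tau=\theta^\circ+\tau(0,B_1)$ lies in the ball for all
$\tau\in[0,\tau_0]$. Take two such kernels, $\theta=\theta_\tau$ and
$\theta'=\theta_{\tau+\Delta}$. Omitting the episode index, we have
$\bW^{\theta'}=\bW^\theta-\Delta B_1*U$ and $U=\cU^\theta\bW^\theta+\Xi^\theta$.
Hence
\[
\Xi^{\theta'}=\Xi^\theta+\Delta\,\cU^{\theta'}(B_1*\Xi^\theta)+F,\qquad
F=(\cU^\theta-\cU^{\theta'})\bW^\theta
+\Delta\,\cU^{\theta'}(B_1*\cU^\theta\bW^\theta).
\]
Thus $F$ satisfies the pathwise condition of Lemma \ref{lem:two} with $I=[0,T]$.

To bound $F$ from below, consider its step response at time $T-S$, for small
$S$. By \eqref{eq:response},
\[
\|u^{\theta,S}\|_S\le C\|g\|_{L^1(0,S)}\|\Phi\|_S\le CS,\qquad\text{so}\qquad
\|B_1*u^{\theta,S}\|_S\le CS^2.
\]
Also, $g^{\theta'}-g^\theta=\Delta\Phi B_1$, and both $\Phi$ and $x^{\theta,S}$
equal $I_n+\cO(S^{1/2})$ on $[0,S]$. Therefore
\[
\big((G^{\theta'}-G^\theta)^*Qx^{\theta,S}\big)(v)
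=\Delta(S-v)\big(B_1^\top Q+\cO(S^{1/2})\big).
\]
By \eqref{eq:du} and the boundedness of $\cA_S^{\theta'}$, the step response of
$F$ has norm at least $\Delta(cS^{3/2}-CS^2)$. Integrating over small $S$ in
\eqref{eq:ito} gives $\E_\theta\|F\|^2\ge c\Delta^2$.

For $\sqrt M\le m\le M$, the left-hand side of \eqref{eq:small} is at most
$C\Delta^2(m+\ln M)\le C\Delta^2m$. Take $\Delta=c_2m^{-1/2}$ with a small
constant $c_2$. Then $\Delta\le\tau_0/2$, and Lemma \ref{lem:two} gives
\[
\rho_m^{[0,T]}(\theta_\tau)+\rho_m^{[0,T]}(\theta_{\tau+\Delta})\ge c/m,
\qquad\tau\in[0,\tau_0/2].
\]
So the average of $\rho_m^{[0,T]}(\theta_\tau)$ over $\tau\in[0,\tau_0]$ is at
least $c/m$. Summing over $m$ and using \eqref{eq:reglow}, the average regret
is at least $c\ln M$.

\emph{Preparation for Case II.} We may assume that $Q\Psi^{\theta^\circ}\ne0$,
and that $Q\Psi^{\theta^\circ}x_0\ne0$ if $x_0\ne0$. Indeed, for
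$\theta\equiv(A,0)$ we have $\Psi^\theta=e^{TA}$, and these conditions hold for
a suitable $A$ because $Q\ne0$. By the analyticity along lines shown in the
proof of Proposition \ref{prop:generic}, they hold on a dense subset of $\K$.
We can therefore pass to a smaller ball centered at a point of this subset.

Choose $B_1$ with $B_1^\top Q\Psi^{\theta^\circ}\ne0$, and with
$B_1^\top Q\Psi^{\theta^\circ}x_0\ne0$ if $x_0\ne0$. Let
$\theta'=\theta+\Delta\delta_\eps$ and $I_\eps=(\eps/2,\eps)$. Since
$\delta_\eps$ vanishes on $[0,\eps]$, we have $\bW^{\theta'}=\bW^\theta$ there.
By causality,
\[
\Xi^\theta-\Xi^{\theta'}=F:=(\cU^{\theta'}-\cU^\theta)\bW^\theta
\qquad\text{on }I_\eps.
\]
By Lemma \ref{lem:stab},
$|\Psi^\theta-\Psi^{\theta^\circ}|\le C\|\theta-\theta^\circ\|$. Lemma
\ref{lem:edge}(2) and \eqref{eq:ito} thus provide a constant $\eps_*>0$ such
that, whenever $\eps\le\eps_*$ and $\|\theta-\theta^\circ\|\le\eps_*$,
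\begin{equation}\label{eq:sep}
\E_\theta\|F\|^2_{L^2(I_\eps)}\ge
\begin{cases}c\Delta^2\eps^3&\text{if }x_0\ne0,\\
c\Delta^2\eps^4&\text{if }x_0=0.\end{cases}
\end{equation}
We also record that $\delta_\eps(0)=0$, $\|\delta_\eps'\|_{L^1}\le C$ and
$\|\delta_\eps\|_{H^s}\le C\eps^{1/2-s}$.

\emph{Case II with $x_0\ne0$.} Take $\theta=\theta^\circ$,
$\eps=M^{-1/(2s+3)}$ and $\Delta=c_2\eps^{s-1/2}$. For small $c_2$, the kernel
$\theta'$ lies in the ball. By Lemma \ref{lem:edge}(1), for every $m\le M$ the
left-hand side of \eqref{eq:small} is at most
\[
C\Delta^2(M\eps^4+\eps^{-1})=Cc_2^2(1+\eps^{2s-2}).
\]
This is at most $c_1$ if $c_2$ is small. Lemma \ref{lem:two}, \eqref{eq:sep}
and \eqref{eq:reglow} give
\[
\Reg(M;\theta)+\Reg(M;\theta')\ge cM\Delta^2\eps^3=c\,c_2^2M^{1/(2s+3)}.
\]

\emph{Case II with $x_0=0$.} Let $\cE$ be the set of integer powers of $2$ in
$[M^{-1/(16s)},\eps_*]$. It has at least $c\ln M$ elements. For
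$\tau\in[0,M^{-1/8}]^{\cE}$, set
\[
\theta_\tau=\theta^\circ+\sum_{\eps\in\cE}\tau_\eps\delta_\eps.
\]
Summing geometric series gives
\[
\|\theta_\tau-\theta^\circ\|_{H^s}\le CM^{-1/16},\qquad
\|\theta_\tau-\theta^\circ\|\le CM^{-1/8}\le C\min\cE.
\]
Hence all these kernels lie in the ball, and Lemma \ref{lem:edge}(1) gives
$\cI^{\theta_\tau}(\delta_\eps)\le C\eps^4$ for every $\eps\in\cE$.

Fix $\eps\in\cE$ and $M^{3/4}\le m\le M$, and take
$\Delta=c_2m^{-1/2}\eps^{-2}$. Then
\[
\Delta\le c_2M^{-1/4}\le\tfrac12M^{-1/8},\qquad
m\eps^4\ge M^{1/2}\ge(\ln M)^2.
\]
The left-hand side of \eqref{eq:small} is therefore at most
$C\Delta^2m\eps^4=Cc_2^2$, which is at most $c_1$ for small $c_2$. Whenever
$\tau_\eps\le\frac12M^{-1/8}$, Lemma \ref{lem:two} and \eqref{eq:sep} give
\[
\rho_m^{I_\eps}(\theta_\tau)+\rho_m^{I_\eps}(\theta_\tau+\Delta\delta_\eps)
\ge c/m.
\]
Thus the average of $\rho_m^{I_\eps}(\theta_\tau)$ over the cube of parameters
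$\tau$ is at least $c/m$. The intervals $I_\eps$, $\eps\in\cE$, are disjoint.
By \eqref{eq:reglow}, the average regret is at least
\[
c\sum_{\eps\in\cE}\ \sum_{M^{3/4}\le m\le M}\frac1m\ge c(\ln M)^2.
\tag*{$\square$}
\]

\begin{proof}[Proof of Corollary \ref{cor}]
Self-exploration forces $Q\ne0$, so Theorem \ref{thm:lower} gives the lower
bound. By Proposition \ref{prop:generic}(1), $\theta^\circ$ is
$16\lambda$-exciting for some $\eta$ and $\lambda$. Let
$L=\|\theta^\circ\|_\K+1$. Lemma \ref{lem:excite}, with $4\lambda$ in place of
$\lambda$, shows that (H.\ref{H}) holds on a small ball around $\theta^\circ$.
Theorem \ref{thm:upper} with $\theta_0=\theta^\circ$ gives the upper bound.
\end{proof}

\end{document}
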